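# ON THE NUMBER OF SWITCHINGS IN LINEAR OPTIMAL PROBLEMS WITH A SCALAR CONTROL, MIXED RESTRICTIONS AND DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous linear optimal problems on $[0,T]$ with $n$ phase coordinates, a scalar control, delays, and a two-sided mixed restriction solvable for the current control. The number of switchings is bounded from above for arbitrary delays. When the undelayed part of the boundary dynamics has real spectrum, the worst-case number is found exactly for one delay and asymptotically for rationally independent delays. For a state delay $\tau$ and an incommensurable control delay $\vartheta$ it equals
$$\frac{T^3}{6\tau\vartheta}\Big(\frac{n-1}{\tau}+\frac n\vartheta\Big)+O(T^2).$$
For two or more independent delays, the same asymptotics holds without any spectral assumption for arbitrarily small delayed perturbations of any controllable system. The worst case is taken over the functional as well, and the extremal problems depend on $T$.

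**Introduction.** By Feldbaum's theorem ([1], see also [2]), a time-optimal scalar control of a controllable linear system of order $n$ with real spectrum switches at most $n-1$ times, however long the process lasts. For complex spectrum the number grows at most linearly in time. Recent refinements are given in [3] and [4].

Tsintsadze [5] obtained an analogue of the maximum principle for linear problems with mixed restrictions and possibly incommensurable delays. He also proposed a scheme that constructs the optimal process from the minimum condition. His conditions have the classical form, which raises the question of whether the processes they produce are as simple as the classical ones. Linear problems with delays were studied earlier in [6] and [7], and mixed restrictions with commensurable delays later in [8]. We know of no sharp counterpart of Feldbaum's theorem for this class of problems.

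Theorem 1 below bounds the number of switchings for a scalar control, with no assumption of general position. For real spectrum, Theorem 2 gives the exact worst case for one delay. Theorem 3 shows that for $n\ge2$ the worst case has order $T^{\varkappa+1}$, where $\varkappa$ is the rational rank of the delays. Thus incommensurability, which does not affect the form of the conditions in [5], raises the exponent. Theorem 4 shows that smallness of the delayed terms in the equation and the restriction does not help. Its proof uses a functional for which the switching function is expressed through the future delay instants instead of the past ones.

The counting tools are classical. Lemma 2 is a form of the Budan–Fourier and Birkhoff–Lorentz estimates for splines [9], [10]. Lemma 3 is a moment argument in the manner of [11], and Lemma 4 is Laguerre's rule of signs. We prove the versions we need.

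**1. Statement of the Problem. The Upper Bound.** Consider the problem
$$I=\int_0^T\Big(\sum_{i=0}^p c_ix(t-\tau_i)+\sum_{j=0}^q d_ju(t-\vartheta_j)\Big)dt\to\min \tag{1}$$
under the restrictions
$$\dot x(t)=\sum_{i=0}^p A_ix(t-\tau_i)+\sum_{j=0}^q b_ju(t-\vartheta_j), \tag{2}$$
$$|w(t)|\le1,\qquad w(t):=u(t)-\sum_{i=0}^p k_ix(t-\tau_i)-\sum_{j=1}^q\kappa_ju(t-\vartheta_j), \tag{3}$$
$$x(t)=\varphi(t)\ \ (t\le0),\qquad u(t)=\upsilon(t)\ \ (t<0). \tag{4}$$
Here $x(t)\in R^n$ is absolutely continuous and $u(t)\in R$ is integrable. The coefficients are real and constant, and $c_i,k_i$ are rows. We put $\tau_0=\vartheta_0=0$. The other $r=p+q\ge1$ delays are positive, and $T$ always exceeds the smallest of them. The right end is either free or fixed, $x(T)=x_1$.

The two inequalities (3) satisfy the condition of generality of [5]. Unlike [5], we prescribe the initial control. Theorem 1 leaves it unchanged and therefore also applies when it is free.

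Each measurable $w$ with $|w|\le1$ determines a process by the method of steps. We call it a *boundary process* if $w$ is a step function with values $\pm1$. The jumps of $w$, that is, the changes of the active inequality, are its *switchings*. Put
$$A=A_0+b_0k_0,\qquad \chi(s)=\det(s-A),\qquad \beta=\max\{|\operatorname{Im}\lambda|:\chi(\lambda)=0\}.$$

Let $h=(h_1,\dots,h_r)=(\tau_1,\dots,\tau_p,\vartheta_1,\dots,\vartheta_q)$. Define the weights $a_i=n-1$ for $i\le p$ and $a_i=n$ for $i>p$. The numbers $\omega=h\cdot\nu$, where $\nu$ is a vector of nonnegative integers, are called *knots*. They form a set $\Omega$, and $\Omega_T=\Omega\cap[0,T)$. Taking extrema over all representations $\omega=h\cdot\nu$, and writing $|\nu|=\sum\nu_i$, put
$$\ell(\omega)=\max|\nu|,\qquad m(\omega)=\min(\nu_1+\dots+\nu_p),\qquad E(\omega)=\max a\cdot\nu,$$
$$K(\omega)=n(\ell(\omega)+1)+1,\qquad D(\omega)=K(\omega)-m(\omega).$$
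Then $D\ge E+n+1$, with equality when the representation is unique.

Let $D^*(\omega)=D(\omega)+1$ if $D(\omega)$ is odd and $\ell(\omega')>\ell(\omega)$ for some knot $\omega'<\omega$. Otherwise let $D^*(\omega)=D(\omega)$. Finally, put $K^*=\max_{\Omega_T}K$.

**Theorem 1.** *For every process satisfying (2)–(4) there is a boundary process with the same values of $I$ and $x(T)$ whose number of switchings is at most*
$$\sum_{\omega\in\Omega_T}D^*(\omega)-1+\Big\lfloor\frac{\beta T}{\pi}\Big\rfloor K^*. \tag{5}$$
*In particular, if an admissible process exists, then so does an optimal boundary process obeying this bound.*

For a strictly proper rational function $F$, write
$$\check F(t)=\frac1{2\pi i}\oint e^{st}F(s)\,ds,$$
where the contour encloses all poles. This function is entire, and its restriction to $t>0$ has Laplace transform $F$. Let $\mathcal S$ be the space of functions
$$f(t)=\sum_{\omega\in\Omega,\ \omega<t}\check F_\omega(t-\omega),\qquad F_\omega=\frac{P_\omega}{s\chi^{\ell(\omega)+1}},\qquad \deg P_\omega<D(\omega), \tag{6}$$
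on $(0,T)$, where the $P_\omega$ are real polynomials. They are recovered from $f$ successively, so $\dim\mathcal S=\sum_{\Omega_T}D(\omega)>n+1$.

**Lemma 1.** *Each of the quantities $I,x^1(T),\dots,x^n(T)$ has the form $\mathrm{const}+\int_0^Tf(T-t)w(t)\,dt$ with a kernel $f\in\mathcal S$.*

*Proof.* By linearity we may take zero initial functions. Put
$$\Phi=\begin{pmatrix}s-A_0&-b_0\\-k_0&1\end{pmatrix},\qquad B_i=\begin{pmatrix}A_i&0\\k_i&0\end{pmatrix}\ (1\le i\le p),\qquad B_{p+j}=\begin{pmatrix}0&b_j\\0&\kappa_j\end{pmatrix}.$$
Similarly, put $C_0=(c_0,d_0)$, $C_i=(c_i,0)$ and $C_{p+j}=(0,d_j)$. Let $\mathbf e$ be the last unit vector of $R^{n+1}$. The transfer function $Y$ from $w$ to $(x,u)$ and the transform of the kernel $\sigma$ of $I$ are
$$Y=\Big(\Phi-\sum_{i=1}^re^{-h_is}B_i\Big)^{-1}\mathbf e,\qquad \hat\sigma=\frac1s\Big(C_0+\sum_{i=1}^re^{-h_is}C_i\Big)Y. \tag{7}$$
The method of steps expands $Y$ into the terms
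$$e^{-(h_{i_1}+\dots+h_{i_l})s}\,\Phi^{-1}B_{i_1}\Phi^{-1}\cdots B_{i_l}\Phi^{-1}\mathbf e, \tag{8}$$
and only finitely many of them act on $[0,T]$. With $G=(s-A)^{-1}$ we have $\det\Phi=\chi$ and
$$\Phi^{-1}=\begin{pmatrix}G&Gb_0\\k_0G&1+k_0Gb_0\end{pmatrix}. \tag{9}$$
Thus the rational factor in (8) has denominator $\chi^{l+1}$. At infinity $\Phi^{-1}$ is bounded and its first $n$ rows are $O(1/s)$. Hence $B_i\Phi^{-1}$ and $C_i\Phi^{-1}$ are $O(1/s)$ for $1\le i\le p$.

It follows that the coefficient of $e^{-\omega s}$, both in $\hat\sigma$ and in the first $n$ components of $Y$, is $O(s^{-m(\omega)-1})$ and has a denominator dividing $s\chi^{\ell(\omega)+1}$. This is (6). ∎

We say that a function has at least $N$ sign changes if it takes nonzero values of alternating signs at $N+1$ successive points of continuity.

**Lemma 2.** *The number of sign changes of any $f\in\mathcal S$ does not exceed (5).*

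*Proof.* For a finite real sequence, let $V$ be the greatest length of a subsequence of nonzero terms with alternating signs. The function $V$ is lower semicontinuous and has two further properties.

*Property 1.* Deleting terms does not increase $V$. Neither does inserting a nonnegative combination of two neighbours between them.

*Property 2.* Altering $D$ consecutive terms increases $V$ by at most $D+1$. The increase is at most $D$ if $D$ is even, or if all terms to the right of the altered ones vanish.

The first property is evident. For the second, delete the old terms and insert the new ones. If all terms on one side vanish, the insertion adds at most $D$. Otherwise it adds an even number not exceeding $D+1$.

Suppose first that $\beta=0$. Let $\lambda_1=0$, and let $\lambda_2,\lambda_3,\dots$ be the $n$ roots of $\chi$, repeated periodically. With $\partial=d/dt$, define between the knots
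$$f_0=f,\qquad f_k=(\partial-\lambda_k)f_{k-1},\quad k=1,\dots,K^*.$$
Then $f_{K^*}=0$. Mark finitely many points $t_1<t_2<\cdots$ of $(0,T)\setminus\Omega$. Let $\Xi(t)$ be the sequence of the values $f(t_i)$ with $t_i<t$, followed by $f_0(t),\dots,f_{K^*}(t)$.

Between knots, $V(\Xi(t))$ does not increase. Indeed, an Euler step of small length $\eta$ replaces each $f_{k-1}$ by $(1+\eta\lambda_k)f_{k-1}+\eta f_k$. By Property 1 this does not increase $V$, even if the old value of $f_0$ is retained as a marked value. The assertion follows as $\eta\to0$ by lower semicontinuity.

At a knot $\omega$, the function $\check F_\omega(t-\omega)$ is added to $f$. It vanishes to order at least $m(\omega)$ at $\omega$, and it is annihilated by the product of the first $K(\omega)$ factors $\partial-\lambda_k$. So only the $D(\omega)$ terms $f_k$ with $m(\omega)\le k<K(\omega)$ can jump. If no earlier knot has a larger $\ell$, all terms to their right vanish. By Property 2, $V$ increases by at most $D^*(\omega)$.

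Before the knot $0$ we have $V=0$. Hence $V(\Xi(T-))\le\sum_{\Omega_T}D^*$, which proves the lemma for $\beta=0$.

For $\beta>0$, divide $(0,T)$ into $\lfloor\beta T/\pi\rfloor+1$ intervals shorter than $\pi/\beta$, using division points that are neither knots nor marked. On the interval with midpoint $c$, for each pair of roots $\alpha\pm i\beta'$, use the real factorization
$$(\partial-\alpha)^2+\beta'^2=(\partial-\alpha-\zeta)(\partial-\alpha+\zeta),\qquad \zeta(t)=\beta'\tan\beta'(t-c).$$
The preceding argument applies with the resulting smooth functions $\lambda_k(t)$. At a division point the terms $f_0,\dots,f_{K^*-1}$ are redefined, which increases $V$ by at most $K^*$. ∎

**Lemma 3.** *Let $\mathcal T$ be a finite-dimensional space of piecewise continuous functions on $[0,T]$, each with at most $N$ sign changes, and let $\dim\mathcal T>n+1$. The integrals of any $n+1$ elements of $\mathcal T$ against a function $w$ with $|w|\le1$ are also attained by a step function with values $\pm1$ and at most $N$ jumps.*

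*Proof.* Let $\mathbf g$ be the vector formed by a basis of $\mathcal T$. The set $Z=\{\int_0^T\mathbf gw\,dt:|w|\le1\}$ is convex and compact. The prescribed integrals define an affine subspace of positive dimension that meets $Z$. It therefore contains a boundary point $z$ of $Z$.

Extend $\mathbf g$ by zero and convolve it with the Gaussian kernel of variance $\eta$, obtaining $\mathbf g^\eta$. This convolution is injective and does not increase the number of sign changes [12]. Hence every nontrivial combination of the components of $\mathbf g^\eta$ is a nonzero analytic function with at most $N$ sign changes.

The corresponding sets $Z^\eta$ tend to $Z$ in the Hausdorff metric, so $z$ is a limit of boundary points $z^\eta$ of $Z^\eta$. If $y^\eta$ is an outer normal at $z^\eta$, then $z^\eta$ is produced by $w^\eta=\operatorname{sign}(y^\eta\cdot\mathbf g^\eta)$, which has at most $N$ jumps. A subsequence of $w^\eta$ converges almost everywhere to the required step function. ∎

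*Proof of Theorem 1.* Apply Lemma 3 to $\mathcal S$, using Lemmas 1 and 2. A minimum exists because, by Lemma 1, the set of attainable pairs $(I,x(T))$ is compact. ∎

**2. The Exact Number of Switchings for One Delay.** Fix $n$ and the delays. Let $\mathcal N(T)$ be the least number such that every solvable problem (1)–(4) with $\beta=0$ has an optimal boundary process with at most $\mathcal N(T)$ switchings.

If $\sigma\ne0$ almost everywhere, the problem with a free right end has the unique solution $w(t)=-\operatorname{sign}\sigma(T-t)$. It remains the unique solution when its endpoint is prescribed. The lower bounds below are obtained in this way, so they hold for both kinds of right end.

**Theorem 2.** *Let $r=1$ and $N=\lceil T/h_1\rceil$. Thus $a_1=n-1$ for a state delay and $a_1=n$ for a control delay. Then*
$$\mathcal N(T)=a_1\frac{N(N-1)}2+(n+1)N-1-\begin{cases}0,&a_1\text{ even},\\ \lfloor (N-1)/2\rfloor,&a_1\text{ odd}.\end{cases} \tag{10}$$

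We first describe a family of problems that will also serve for several delays.

**Lemma 4.** *Let $H\not\equiv0$ be real analytic and of at most polynomial growth on $[0,\infty)$. Then $H$ has at least as many sign changes on $(0,\infty)$ as its Laplace transform $\hat H$ has positive zeros, counted with multiplicity.*

*Proof.* Use induction on the number of sign changes, if it is finite. If there are none, $\hat H$ has no positive zeros. If $H$ changes sign at $t_0$, then $(t_0-t)H(t)$ has one sign change fewer. Its transform is $e^{-st_0}(e^{st_0}\hat H)'$, and Rolle's theorem applies. ∎

Let $L>0$, and take a controllable pair $(A_0,b_0)$ with $\det(s-A_0)=(s-L)^n$. Consider
$$\int_0^Tu\,dt\to\min,\qquad \dot x=A_0x+b_0u,$$
under the restriction (3). By controllability, the components of $v(s)=\operatorname{adj}(s-A_0)b_0$ form a basis of the polynomials of degree less than $n$. Given such polynomials $Q_1,\dots,Q_p$ and numbers $\gamma_1,\dots,\gamma_r$, define the coefficients of (3) by
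$$k_0v=(s-L)^n-(s+L)^n,\qquad k_iv=\gamma_iL^nQ_i(s/L),\qquad \kappa_j=\gamma_{p+j}.$$
Then $\chi=(s+L)^n$, so $\beta=0$. Put $Q_i=(s-1)^n$ for $i=0$ and for $i>p$, and let $\rho_i=Q_i/(s+1)^n$. Formula (7) becomes
$$\hat\sigma(s)=\frac{\rho_0(s/L)}{s\big(1-\sum_{i=1}^r\gamma_i\rho_i(s/L)e^{-h_is}\big)}.$$
In multi-index notation, with $\rho^\nu=\rho_1^{\nu_1}\cdots\rho_r^{\nu_r}$, this gives
$$\sigma(t)=\sum_{h\cdot\nu<t}\gamma^\nu H_\nu\big(L(t-h\cdot\nu)\big),\qquad \hat H_\nu=\frac{|\nu|!}{\nu!}\,\frac{\rho_0\rho^\nu}{s}. \tag{11}$$

Unless stated otherwise, take $Q_i=(s-1)^{n-1}$ for $1\le i\le p$. Then $H_\nu$ is bounded and positive for small $t>0$, and $\hat H_\nu$ has a zero of order $n+a\cdot\nu$ at $s=1$. By Lemma 4 there are points
$$0<\xi_{\nu,0}<\dots<\xi_{\nu,n+a\cdot\nu}\quad\text{with}\quad(-1)^jH_\nu(\xi_{\nu,j})>0. \tag{12}$$
They do not depend on $L$ or $\gamma$.

*Proof of Theorem 2.* The knots in $\Omega_T$ are $kh_1$, $0\le k<N$. At the $k$th knot, $D^*$ and $D$ both equal $D_k:=a_1k+n+1$.

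*Lower bound.* Choose $L$ so large that each point $kh_1+\xi_{k,j}/L$ precedes both $(k+1)h_1$ and $T$. Put $\gamma_1=(-1)^{n+1}M$. For large $M$, the $k$th term of (11) determines the sign of $\sigma$ at these points, and that sign is $(-1)^{(n+1)k+j}$. Since $\sigma$ is analytic between knots, it is nonzero almost everywhere.

The $k$th group of points gives $n+a_1k$ sign changes. There is one more between the groups $k$ and $k+1$ whenever $a_1k$ is even. The total is (10).

*Upper bound.* For even $a_1$ this is Theorem 1. Let $a_1$ be odd, and put $\lambda=\lambda_{n+1}$ in the notation of Lemma 2. The matrix $\Psi=\operatorname{adj}\Phi(\lambda)$ has rank at most one, so $\Psi B_1\Psi=\varrho\Psi$ for some real $\varrho$. Write $P_k$ for the numerator in (6) at the knot $kh_1$. By (8), all kernels of Lemma 1 satisfy
$$P_k(\lambda)=\varrho^kP_0(\lambda),\qquad k=1,\dots,N-1. \tag{13}$$
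Here the term containing $C_1$ plays no role, since it contributes a multiple of $\chi$ to $P_k$.

The conditions (13) define a subspace of $\mathcal S$ of dimension at least $nN+1>n+1$. By Lemma 3 it suffices to bound the sign changes of an element $f$ of this subspace.

Mark points at which $f$ alternates. After a small change of $\varrho$ and of the constant terms of the $P_k$, we may assume that (13) holds with $\varrho P_0(\lambda)\ne0$. Mark also a point of $(0,h_1)$ at which $f\neq0$. Let $V_k$ be the value of $V(\Xi)$ at the right end of the $k$th interval, with $\Xi$ taken as a limit from the left.

The first nonzero term of $\Xi$ is the same for all $k$. The last nonzero term is
$$f_{K(kh_1)-1}(t)=P_k(\lambda)e^{\lambda(t-kh_1)}.$$
Hence the differences $V_k-V_{k-1}$ are all even if $\varrho>0$, and all odd if $\varrho<0$.

The proof of Lemma 2 gives $V_0\le D_0$ and $V_k-V_{k-1}\le D_k$. The numbers $D_k$ alternate in parity, so the latter inequality is strict for at least $\lfloor(N-1)/2\rfloor$ indices. Summation gives (10). ∎

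**3. Problems with Several Delays.** We now let $r$ be arbitrary. The delays are called *independent* if they are linearly independent over the rationals.

**Theorem 3.** a) *For arbitrary delays,*
$$\sum_{\omega\in\Omega_T}(E(\omega)+n)\le\mathcal N(T)\le\sum_{\omega\in\Omega_T}D^*(\omega)-1.$$

b) *If $q=0$, the delays are independent and $n$ is odd, then*
$$\mathcal N(T)=\sum_{h\cdot\nu<T}\big((n-1)|\nu|+n+1\big)-1.$$

c) *If $q=0$, $p\ge2$ and $\tau_i=i\tau$ for $i=1,\dots,p$, then $\mathcal N(T)\ge\sum_{\Omega_T}(D(\omega)-1)$. Consequently,*
$$\mathcal N(T)=\Big(n-\frac1p\Big)\frac{T^2}{2\tau^2}+O(T).$$

*Proof.* All upper bounds follow from Theorem 1.

a) Take a generic vector $a'$ close to $a$. For each $\omega\in\Omega_T$, the maximum of $a'\cdot\nu$ over the representations of $\omega$ is attained at a single $\nu(\omega)$, and $a\cdot\nu(\omega)=E(\omega)$. Let $\theta$ be a sufficiently small positive multiple of $a'$. Then $|\theta_i|<h_i/2$, and for all $\omega\in\Omega_T$ and $\nu\ne\nu(\omega)$,
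$$\begin{aligned}(h+\theta)\cdot\nu&<(h+\theta)\cdot\nu(\omega)&&\text{if }h\cdot\nu\le\omega,\\ (h-\theta)\cdot\nu&>(h-\theta)\cdot\nu(\omega)&&\text{if }h\cdot\nu\ge\omega.\end{aligned} \tag{14}$$
Only finitely many inequalities have to be secured, since the second is automatic for $h\cdot\nu>3T$.

Choose $L$ so that the points $\omega+\xi_{\nu(\omega),j}/L$ precede both $T$ and the knot following $\omega$. Put $\gamma_i=M^{h_i+\theta_i}$. By (14), for large $M$ the term $\nu(\omega)$ of (11) dominates at these points. By (12), the function $\sigma$ has at least $E(\omega)+n$ sign changes on the interval following $\omega$. In particular, $\sigma\ne0$ almost everywhere.

b) Here $E(\omega)+n=D(\omega)-1$ is odd, so $D^*=D$. In the construction of a), each group of points begins with a positive value of $\sigma$ and ends with a negative one. This adds a sign change between any two successive groups, and the upper bound is reached.

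c) Here $\ell(k\tau)=k$ and $m(k\tau)=m_k:=\lceil k/p\rceil$. In (11) take
$$\gamma_i=M^i,\qquad \rho_i=\binom{p-1}{i-1}\rho_*,\qquad \rho_*(s)=-C\,\frac{(s-1)\cdots(s-n+1)}{(s+1)^n}.$$
Since $\sum\gamma_i\rho_iz^i=\rho_*Mz(1+Mz)^{p-1}$, the knot $k\tau$ contributes $M^kH^{(k)}(L(t-k\tau))$ to $\sigma$, where
$$\hat H^{(k)}=\frac{\rho_0\,\Pi_k(\rho_*)}s,\qquad \Pi_k(y)=\sum_{l=m_k}^k\binom{(p-1)l}{pl-k}y^l.$$

We use a theorem of Yu [13]: if $n_0\ge j_0\ge0$, $b>b'>0$ and $j_0<b$ are integers, then the polynomial $\sum_{j\ge0}\binom{n_0+jb'}{j_0+jb}y^j$ has only real zeros. Apply it with $b=p$, $b'=p-1$, $n_0=(p-1)m_k$ and $j_0=pm_k-k$. It follows that $\Pi_k$ has a zero of order $m_k$ at the origin and $k-m_k$ negative zeros.

For fixed $y<0$ and large $C$, the equation $\rho_*(s)=y$ has $n$ positive roots. One lies near each of $1,\dots,n-1$, and one is asymptotic to $C/|y|$. Fix $C$ large enough for the negative zeros of all $\Pi_k$ with $k\tau<T$. Then the number of positive zeros of $\hat H^{(k)}$ is
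$$n+(n-1)m_k+n(k-m_k)=D(k\tau)-1.$$
Apply Lemma 4, and choose first $L$ and then $M$ as before. ∎

**Corollary 1.** *For independent delays,*
$$\mathcal N(T)=\frac{T^{r+1}}{(r+1)!\,h_1\cdots h_r}\Big(\sum_{i=1}^p\frac{n-1}{\tau_i}+\sum_{j=1}^q\frac n{\vartheta_j}\Big)+O(T^r). \tag{15}$$
*For arbitrary delays of rational rank $\varkappa$ and $n\ge2$, the number $\mathcal N(T)$ has the exact order $T^{\varkappa+1}$.*

*Proof.* For independent delays, both bounds in a) equal $\sum_{h\cdot\nu<T}a\cdot\nu+O(T^r)$. Replacing the sum by the integral over the simplex gives (15).

In general, the knots of $\Omega_T$ have coordinates $O(T)$ in a free abelian group of rank $\varkappa$, and $D^*=O(T)$. This gives the upper estimate. For the lower one, use $E\ge(n-1)\ell$ and keep only the knots generated by $\varkappa$ independent delays. ∎

**4. The Case of Arbitrarily Weak Delayed Terms.** The problems constructed above have large coefficients, so that each new knot overrides all earlier ones. With small coefficients the earlier knots dominate, and one might expect a much better bound. We show that the leading term of (15) survives.

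**Theorem 4.** *Let $(A_0,b_0)$ be any controllable pair, and let $\varepsilon>0$, $T$ and the delays be given. There is a problem (1)–(4) with these $A_0,b_0$, in which all other coefficients of (2) and (3) have norm less than $\varepsilon$, whose solution is unique and is a boundary process with at least*
$$\sum_{\omega\in\Omega_{T-h_r}}E(\omega)$$
*switchings. The eigenvalues of $A$ and $A_0$ have the same imaginary parts. If $q=0$, equation (2) can be kept equal to $\dot x=A_0x+b_0u$.*

**Lemma 5.** *Fix a real monic polynomial $\Pi$ of degree $K$, an integer $E\ge0$ and a number $\Delta>0$. For all sufficiently small $\delta>0$ the following holds. If $P\neq0$ is a real polynomial and $F=(1+\delta s)^EP/\Pi$ is strictly proper, then $\check F$ has at least $E$ sign changes on $(-\Delta,0)$.*

*Proof.* Suppose there are counterexamples with $\delta\to0$. Up to a constant factor, $F(s/\delta)$ equals $(1+s)^EP_\delta/\Pi_\delta$, where $\Pi_\delta\to s^K$ and $P_\delta$ has norm one and degree less than $K-E$. Along a subsequence, $P_\delta\to P_*\ne0$.

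The normalized functions $\check F(\delta\xi)$ then converge locally uniformly to the nonzero polynomial $\check F_*(\xi)$, where $F_*=(1+s)^EP_*/s^K$. The Laplace transform of $\check F_*(-\xi)$ is $-F_*(-s)$, which has a zero of order at least $E$ at $s=1$. By Lemma 4, $\check F_*$ alternates at $E+1$ negative points $\xi_j$. For small $\delta$ in the subsequence, $\check F$ alternates at the points $\delta\xi_j\in(-\Delta,0)$, a contradiction. ∎

*Proof of Theorem 4.* The construction has four steps.

I. *The system.* Let $\chi_0(s)=\det(s-A_0)$. Put $o_i=(c,0)$ for $i\le p$ and $o_i=(0,1)$ for $i>p$, where $c$ is a row of length $n$. We first choose a small $k_0$. Then, for each small $\delta>0$, we choose $c$ and a column $g\in R^{n+1}$ such that
$$\rho_i:=o_i\Phi^{-1}g=\frac{(1+\delta s)^{a_i}}{\chi(s)},\qquad i=1,\dots,r. \tag{16}$$
If $q=0$, take $k_0=0$ and $g=\mathbf e$. The row $c$ then exists by controllability.

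If $q>0$, choose $k_0$ so that $\chi(s)=\chi_0(s+\alpha)$ with a small $\alpha>0$. Then $|k_0|<\varepsilon$, and $\chi$ and $\chi_0$ are coprime. Since $1+k_0Gb_0=\chi_0/\chi$, the pair $(A,k_0)$ is observable. For $g=(g',g_0)$, formula (9) gives
$$\Phi^{-1}g=(G\tilde g,\ g_0+k_0G\tilde g),\qquad \tilde g=g'+g_0b_0.$$
By observability we can choose $g$ so that the last component equals $(1+\delta s)^n/\chi$. This fraction is irreducible for small $\delta$. Hence $(A,\tilde g)$ is controllable, and the required row $c$ exists.

In both cases set
$$B_i=\gamma_i\,g\,o_i,\qquad \gamma_i=M^{-(h_i-\theta_i)},$$
with $\theta$ from (14). These matrices have the form required in (7), and they tend to zero as $M\to\infty$. In the functional take $C_r=o_r$ and $C_i=0$ for $0<i<r$. The row $C_0$ is chosen in Step III.

II. *The individual terms.* By (8),
$$Y=\sum_\nu\gamma^\nu e^{-(h\cdot\nu)s}Y_\nu, \tag{17}$$
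where the $Y_\nu$ are rational and independent of $M$. Put $\pi_i=o_i\Phi^{-1}\mathbf e$ and $F_\nu=s^{-1}o_rY_\nu$. Grouping the products (8) by their last index, we find for $\nu\ne0$ that
$$F_\nu=\frac{(|\nu|-1)!}{\nu!}\,\frac{\rho_r\rho^\nu}{s}\sum_{i=1}^r\nu_i\frac{\pi_i}{\rho_i}.$$
Since $a_r\ge a_i$ for all $i$, this strictly proper function has the form $(1+\delta s)^{a\cdot\nu}P/(s\chi^{|\nu|+1})$ with a polynomial $P$.

To see that $P\ne0$, let $\lambda$ be a root of $\chi$ and $\Psi=\operatorname{adj}\Phi(\lambda)$. This matrix has rank at most one. We have $\Psi g\ne0$ by (16), and $\Psi\mathbf e\neq0$ by controllability of $(A,b_0)$. Thus $\Psi\mathbf e$ is a nonzero multiple of $\Psi g$. All the ratios $\pi_i/\rho_i$ therefore take the same nonzero value at $\lambda$, and $F_\nu\ne0$.

Let $\Delta$ be the least distance between distinct points of $\Omega_T$. By Lemma 5 we can fix $\delta$ so that, for every knot $\omega$ with $0<\omega<T-h_r$, the function $\check F_{\nu(\omega)}$ alternates at $E(\omega)+1$ points $\xi\in(-\Delta,0)$. Mark the corresponding instants
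$$t=h_r+\omega+\xi, \tag{18}$$
moving them slightly, if necessary, so that none is a knot. The groups belonging to different $\omega$ lie in disjoint subintervals of $(0,T)$.

III. *The functional.* Fix a circle $\Gamma$ enclosing $0$ and the roots of $\chi$. For large $M$ the series (17) converges uniformly on $\Gamma$. By Rouché's theorem, $s\det(\Phi-\sum e^{-h_is}B_i)$ has $n+1$ zeros inside $\Gamma$. Hence the meromorphic function $\hat\sigma$ has at most $n+1$ poles there, counted with multiplicity. Impose on $C_0$ the $n+1$ linear equations
$$\oint_\Gamma s^j\hat\sigma(s)\,ds=0,\qquad j=0,\dots,n. \tag{19}$$
They say that the sum of the principal parts at these poles is $O(s^{-n-2})$ at infinity. Its denominator has degree at most $n+1$, so it vanishes. Thus (19) makes $\hat\sigma$ holomorphic inside $\Gamma$.

At $\gamma=0$, the same argument shows that a solution of the homogeneous system corresponding to (19) satisfies
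$$C_0\Phi^{-1}\mathbf e=d_0+(c_0+d_0k_0)Gb_0\equiv0.$$
By controllability this forces $C_0=0$. Consequently, for large $M$ the system (19) has a unique solution $C_0$, which is real and stays bounded as $M\to\infty$.

IV. *The signs.* Put $J_\nu=s^{-1}C_0Y_\nu$. By Cauchy's theorem, for every $t$,
$$0=\frac1{2\pi i}\oint_\Gamma e^{st}\hat\sigma\,ds=\sum_\nu\gamma^\nu\big[\check J_\nu(t-h\cdot\nu)+\check F_\nu(t-h_r-h\cdot\nu)\big].$$
For $t\notin\Omega$, the terms with positive argument add up to $\sigma(t)$. Therefore
$$\sigma(t)=-\sum_{h\cdot\nu>t}\gamma^\nu\check J_\nu(t-h\cdot\nu)-\sum_{h\cdot\nu>t-h_r}\gamma^\nu\check F_\nu(t-h_r-h\cdot\nu). \tag{20}$$
Estimating on $\Gamma$, we see that for $t\in(0,T)$ the factors multiplying $\gamma^\nu$ are bounded by $C^{|\nu|+1}$, with $C$ independent of $M$.

Let $t$ be one of the instants (18). Then $t>\omega$, because $\Delta\le h_r$. The first sum in (20) contains only indices with $h\cdot\nu>\omega$, and the second contains exactly those with $h\cdot\nu\ge\omega$. By (14) and dominated convergence,
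$$\gamma^{-\nu(\omega)}\sigma(t)\to-\check F_{\nu(\omega)}(\xi)\qquad(M\to\infty).$$
So for large $M$ the function $\sigma$ has the required number of sign changes, and all delayed coefficients in (2) and (3) have norm less than $\varepsilon$.

Finally, add $\eta\int_0^Tw\,dt$ to the functional. This preserves the form (1) and adds the constant $\eta$ to $\sigma$. For a suitable small $\eta$, the signs at the marked instants persist and $\sigma+\eta$ vanishes identically on no interval between knots. The solution is then unique. ∎

**Corollary 2.** *Let $r\ge2$ independent delays, a controllable pair $(A_0,b_0)$ with arbitrary spectrum, and $\varepsilon>0$ be given. Define $\mathcal N_\varepsilon(T)$ in the same way as $\mathcal N(T)$, but over all problems with these $A_0,b_0$ whose other coefficients in (2) and (3) have norm less than $\varepsilon$. Then $\mathcal N_\varepsilon(T)$ satisfies (15).*

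*Proof.* On this class $\beta$ is bounded, so the last term of (5) is $O(T^2)$. The sums in Theorems 1 and 4 both equal the leading term of (15) up to $O(T^r)$. ∎

Two questions remain open. For several independent delays outside case b) of Theorem 3, our bounds differ by up to two switchings per knot, and we do not know the exact value of $\mathcal N(T)$. For general dependent delays and $n\ge2$, Theorem 3 a) determines the leading constant only to within the factor $n/(n-1)$.
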